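# Tight worst-case communication bounds for certifying transient frequency safety in nonlinear power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much information the buses of a lossless power network must share to certify that their frequencies stay safe over a horizon $T$ under the nonlinear swing dynamics. Distributed predictive control with a linearized model uses a number of variables per line that is linear in $T$. We show that this scaling cannot be kept for the nonlinear model. Fix a sufficiently small safety margin and measure time in units of the fastest time scale of the network. In the worst case over networks with positive inertias, $\Theta(T^2)$ continuously varying real numbers, or $\Theta(T^3)$ bits, per line are necessary and sufficient. The upper bound is independent of topology and size. The lower bound holds on planar networks of degree three with $O(T^4)$ buses and damping-to-inertia ratio of order $1/T$. It uses exponentially close initial states whose line angles stay below any prescribed bound until the first violation. On the same networks, the linearized model needs only $O(T)$ real numbers or $O(T\log^2T)$ bits.

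## I. Introduction

Protection equipment reacts to the frequency at individual buses, so it is valuable to know in advance whether a transient will take any of them out of its safe range. In a distributed architecture, the answer must be assembled from information exchanged along the lines.

The bilayered controller of Zhang and Cortés [1] does this economically. Its bottom layer predicts with a linearized, backward Euler model whose equations are local, so that each bus and line stores $O(N)$ variables for $N$ prediction steps. A real-time top layer compensates for the prediction errors. We ask whether a better model could remove these errors at the same cost. We show that in the worst case it cannot, and we determine the cost that is required.

*Literature review:* Frequency safety can be enforced by local feedback without prediction [2], [3]. Prediction is added in [1] to reduce the control effort. Sparsity-preserving discretizations are studied for linear systems in [4], [5], and [6] gives lower bounds on the number of hops needed for static outage screening.

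For nonlinear systems, entropy notions determine the bit rates needed for estimation and invariance [7], [8]. They concern a fixed system and lead to costs that are linear in the horizon, with a constant that depends on the dimension. For one-dimensional cellular automata, the information that must cross a cut is at most linear in the horizon, whatever the size of the system [9]. We are not aware of an earlier superlinear lower bound with a matching size-independent upper bound for a line of an oscillator network.

We use several known tools. Our certificates are an analogue of proof labeling schemes [10]. We bound their size with fooling sets [11] and the continuous counterpart of that method for message spaces [12]. The upper bound is the Taylor method [13], and its bit count agrees with the entropy of analytic functions [14]. The construction exploits autoparametric resonance, which was considered for power systems in [15]. Its analysis combines averaging [16], the Lyapunov–Perron method [17], and a subharmonicity argument in the spirit of Herman [18].

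*Statement of contribution:* For a fixed margin, we first show that $O(T^2)$ real numbers or $O(T^3)$ bits per line suffice on every normalized network with positive inertias. Our main result is a matching lower bound for small fixed margins. It holds on a single line of a sparse, lightly damped network of size polynomial in $T$, even if every bus knows all network parameters and has unlimited computing power. The same bound applies to distributed solvers that predict the nonlinear frequencies to a small fixed accuracy. It also applies to those that return a safe open-loop plan with effort within a finite factor of the minimum.

The exponents have the following origin. Parametric resonance turns a signal of size $e^{-cT}$ into a frequency violation within the horizon. Above that threshold, the sinusoidal coupling generates on the order of $T$ harmonics, each lasting a time of order $T$. This gives about $T^2$ coefficients, each of which matters to about $T$ bits. The main work is to prove that so many coefficients are independently produced on one side of a line and detected on the other.

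## II. Preliminaries

This section fixes notation and states the classical facts that we use.

*Notation.* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean and spectral norms. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section IV and depend only on a prescribed angle bound $\bar\lambda$ in Section V.

*The pendulum and Lamé's equation.* Let $k\in(0,1)$ be an elliptic modulus, $k'=\sqrt{1-k^2}$, and let $K,K'$ be the complete elliptic integrals. The relation $\sin(\Phi/2)=k\operatorname{sn}(t,k)$ defines a solution of $\ddot\Phi=-\sin\Phi$. It has amplitude $2\arcsin k$, period $4K$, and angular frequency $\Omega_0=\pi/(2K)$. Set
$$w=k'(1-k'),\qquad \mu=(1-k')/2 .$$
Since $\cos\Phi=1-2k^2\operatorname{sn}^2t$, the equation
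$$\ddot y+(w+\cos\Phi(t))\,y=0\tag{1}$$
is Lamé's equation of degree one. Hermite's solution [19, Ch. XXIII], with its parameter equal to $K/2$, gives the independent real solutions
$$e^{-\mu t}P(t),\qquad e^{\mu t}P(-t),\qquad P(t)=\frac{\vartheta_1(\Omega_0t+\pi/4)}{\vartheta_4(\Omega_0t)},$$
where the theta functions have nome $e^{-\pi K'/K}$.

The function $P$ is meromorphic and satisfies $P(t+2K)=-P(t)$. Its poles are simple and form the set $\mathrm iK'+2K\mathbb Z+2\mathrm iK'\mathbb Z$. Hence $P(t)=\sum_{m\text{ odd}}P_me^{\mathrm im\Omega_0t}$. Shifting the integral for $P_m$, taken over an interval of length $2K$, past the nearest row of poles picks up exactly one residue. Therefore
$$c\,e^{-|m|\Omega_0K'}\le|P_m|\le C\,e^{-|m|\Omega_0K'}\quad\text{for all large odd }|m|.\tag{2}$$

*Cauchy matrices.* For distinct points $z_j$ with positive real parts, the matrix $Q=[1/(\bar z_i+z_j)]$ is Hermitian and positive definite. Cauchy's determinant formula gives
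$$[Q^{-1}]_{jj}=2\operatorname{Re}z_j\prod_{i\ne j}\Big(1+\frac{4\operatorname{Re}z_i\operatorname{Re}z_j}{|z_i-z_j|^2}\Big).\tag{3}$$

*Two-constants theorem* [20, §4.3]. There is an absolute $\varkappa\in(0,1)$ such that every $F$ holomorphic near the disk $|\epsilon|\le\epsilon_0$ satisfies
$$|F(0)|\le\Big(\max_{\epsilon\in[\epsilon_0/2,\epsilon_0]}|F|\Big)^{\varkappa}\Big(\max_{|\epsilon|\le\epsilon_0}|F|\Big)^{1-\varkappa}.\tag{4}$$

## III. Problem statement

The network is a connected graph with bus set $\mathcal I$ and line susceptances $b_{ij}=b_{ji}>0$. Bus $i$ has angle $\theta_i$, frequency deviation $\omega_i$, inertia $M_i>0$, damping $E_i>0$, constant injection $p_i$, and safe interval $[\underline\omega_i,\bar\omega_i]$. The state $x=(\theta,\omega)$ obeys
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-E_i\omega_i+\sum_{j\sim i}b_{ij}\sin(\theta_j-\theta_i)+p_i .\tag{5}$$
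The network is *normalized* if, for every $i$,
$$\sum_{j\sim i}b_{ij}\le2M_i,\qquad E_i\le M_i,\qquad |p_i|\le M_i,\qquad[\underline\omega_i,\bar\omega_i]\subseteq[-1,1].$$
This can always be arranged by a change of time unit. Initial states satisfy $|\theta_i|\le\pi$ and $|\omega_i|\le1$.

Fix a horizon $T\ge2$ and a margin $\delta\in(0,1]$. An initial state is *safe* if every frequency stays in its interval throughout $[0,T]$. It is *unsafe* if, at some time in $[0,T]$, some frequency is at distance at least $\delta$ from its interval. We call such an event a *violation*.

A *certificate* assigns a message set to each line and an acceptance rule to each bus. The rule may depend arbitrarily on the network parameters, the initial state of that bus, and the messages on its lines. We require:

(i) *Completeness:* for each safe $x$, there are messages $\mathsf m(x)$ that all buses accept.

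(ii) *Soundness:* for each unsafe $x$, no choice of messages is accepted by all buses.

The certificate has *length* $b$ on a line if the message set of that line has at most $2^b$ elements. It has *dimension* $r$ on a line if the message set is $\mathbb R^r$ and that line's component of $\mathsf m(x)$ is continuous in $x$. Continuity prevents packing many numbers into the digits of one.

A deterministic interactive protocol yields a certificate: the messages are its transcripts, and each bus checks its own part. Our goal is to find the least length and dimension per line that suffice on all normalized networks.

## IV. Certificates of cubic length

We start with the upper bounds. Let $T_\delta=T+\log(1/\delta)$.

**Theorem IV.1.** *(Certificates for the nonlinear dynamics).* Every normalized network has a certificate of dimension $O(TT_\delta)$ on all lines, and one of length $O(TT_\delta^2)$ on all lines. The buses can compute both by communicating only with their neighbors.

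*Proof.* Let $f(x,e)$ be the vector field of (5) after replacing, in the equation of each bus, every neighbor's angle $\theta_j$ by $\theta_j+e_j$. By normalization, there is an absolute $\Lambda\ge1$ with two properties. First, $f$ is $\Lambda$-Lipschitz for real arguments. Second, if $\hat x$ is real with frequencies in $[-2,2]$, then $f$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on the complex set $\|x-\hat x\|\le1$, $\|e\|\le1$.

We use steps of length $\Delta=1/(4\Lambda)$ and an order $d=\lceil CT_\delta\rceil$. At the start $t_0$ of a step, each bus clips its frequency estimate to $[-2,2]$. Call the resulting state $\hat x$. The buses then compute Taylor coefficients of orders up to $d$ in the variable $z=(t-t_0)/(2\Delta)$. The coefficients of order $\ell+1$ at a bus depend only on its own coefficients and its neighbors' angle coefficients of order at most $\ell$. So, in round $\ell=0,\dots,d-1$, each bus sends its $\ell$th angle coefficient, rounded to within $2^{-d}/d$.

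Let $e_j(z)$ be the polynomial whose coefficients are the rounding errors of bus $j$. Then $\|e\|\le2^{-d}$ on $|z|\le1$, and the computed coefficients are exactly those of the solution of $\dot x=f(x,e)$ from $\hat x$. By Picard iteration, this solution is holomorphic and within distance one of $\hat x$ on the unit disk. Its coefficients of positive order are thus bounded by one.

It follows that, for $0\le z\le1/2$, the computed polynomial is within $C2^{-d}$ of the solution of (5) from $\hat x$. Its value at $z=1/2$ starts the next step. All computed angles are $O(T)$, so each line carries $O(Td)$ numbers of $O(d)$ bits each.

Let $t_1$ be the time of the first violation, or $T$ if there is none. On $[0,t_1]$ the true frequencies lie in $[-2,2]$, so clipping does not increase the error. By Gronwall's inequality, the error on $[0,t_1]$ is at most $CTe^{\Lambda T}2^{-d}\le\delta/3$.

A bus accepts if the messages attributed to it are those it would have sent, and its computed frequency stays within $\delta/2$ of its interval on $[0,T]$. By induction on the rounds, only the true transcript passes the first test at all buses. The error bound then gives (i) and (ii). Without rounding, the $O(Td)$ numbers are continuous in the initial state, which gives the dimension bound. ∎

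For comparison, consider the linearized dynamics, in which $\sin$ is replaced by the identity. Let $\Gamma=\sum_iM_i/\min_iM_i$.

**Proposition IV.2.** *(Certificates for the linearized dynamics).* For the linearized dynamics of a normalized network, dimension $O(T_\delta)$ per line suffices, and so does length $O(T\log^2(T\Gamma/\delta))$.

*Proof.* The system matrix has norm at most $5$. The $\ell$th derivative of the state at $t=0$ therefore has norm at most $C5^\ell$, and each derivative takes one exchange to compute. The Taylor polynomial of degree $O(T_\delta)$ is accurate to $\delta/3$ on all of $[0,T]$, which proves the first claim.

Along the homogeneous dynamics, $\sum_iM_i\omega_i^2+\sum_{\{i,j\}}b_{ij}(\theta_i-\theta_j)^2$ does not increase. It is at most $5\|x\|^2\sum_iM_i$. This bounds the frequencies and, by integration, the angles. Hence the transition matrix has norm at most $D=CT\sqrt\Gamma$ on $[0,T]$, and the true state is bounded by $CDT$.

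Run the protocol of Theorem IV.1 without clipping. As long as the error is at most one, the coefficients are bounded by $CDT$ and each step adds an error of at most $CDT2^{-d}$. The total error is then at most $CD^2T^22^{-d}$. An order $d=O(\log(T\Gamma/\delta))$ makes this smaller than $\delta/3$. ∎

## V. Matching lower bounds

We construct a network with two areas and a large family of safe states. Combining the first area of one state with the second area of another will produce a violation.

### A. Network design

Fix $\bar\lambda\in(0,1]$ and set $k=\sin(\bar\lambda/4)$, so that $|\Phi|,|\dot\Phi|\le\bar\lambda/2$. Define
$$\gamma=\mu/20,\qquad\eta=\gamma^2/16,\qquad S=2T.$$
The design has two parameters, chosen later: a power of two $n$, and a coupling $\epsilon\in(0,1/2]$.

Each area contains a complete binary tree of height $h=4\log_2n$. A single *tie line* joins the two roots. The $n^4$ leaves of each tree are indexed by pairs $(j,l)$ with $1\le j,l\le n^2$.

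Each leaf carries a *cell*. This is a cycle of four buses: a *probe*, a *driver*, an *anchor*, and a second driver, in this order. The probe is joined to the leaf. Cell $(j,l)$ has speed and time shift
$$\nu=\nu_j=\frac12+\frac{j}{2n^2},\qquad t_l=\frac{4Kl}{n^2}.$$
The inertias and susceptances are as follows.

| Bus $i$ | $M_i$ | Ratios $b_{ii'}/M_i$ to its neighbors $i'$ |
|---|---|---|
| probe | $1$ | $\nu^2/2$ to each driver; $\nu^2w$ to the leaf |
| driver | $1/\epsilon$ | $\epsilon\nu^2/2$ to the probe; $(1-\epsilon/2)\nu^2$ to the anchor |
| anchor | $1/\epsilon^2$ | $\epsilon(1-\epsilon/2)\nu^2$ to each driver |
| tree bus at height $\ell$ | $2^\ell/\epsilon$ | $\eta$ to its parent, or to the other root; $\eta/2$ to each child; $\epsilon\nu^2w$ from a leaf to its probe |

Both ends of each line give the same susceptance. We take $p=0$ and $E_i=\beta M_i$, with $\beta=\epsilon/S$. The probes have safe interval $[-\rho,\rho]$, for a constant $\rho\le1$ chosen later, and all other buses have $[-1,1]$. The network is normalized, planar, and of maximum degree three.

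Write its dynamics as $\dot x=f_\epsilon(x)$. The table shows that $f_\epsilon$ is polynomial in $\epsilon$. It therefore makes sense for complex $\epsilon$, including $\epsilon=0$.

### B. Reference motion

In the reference state $x^{\rm ref}$, the two drivers of cell $(j,l)$ have states $\pm(\Phi(t_l),\nu\dot\Phi(t_l))$, and all other buses have state zero. The forces of the two drivers cancel at the probe and at the anchor. Hence the other buses remain at rest, and the driver angles are $\pm\varphi$, where
$$\ddot\varphi+\beta\dot\varphi+\nu^2\sin\varphi=0.\tag{6}$$

Damping changes the pendulum periods, and over the horizon this produces a large phase drift. The next result removes the drift in all cells with a single change of clock. A prime denotes differentiation with respect to the new time $\tau$.

**Lemma V.1.** *(A common clock for all cells).* There is a constant $\epsilon_1>0$ with the following property. For complex $|\epsilon|<\epsilon_1$, there is a function $\kappa_\epsilon:[0,S]\to\mathbb C$ such that the solution $x_\epsilon$ of
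$$x'=\kappa_\epsilon(\tau)f_\epsilon(x)\tag{7}$$
from $x^{\rm ref}$ exists on $[0,S]$ and satisfies
$$|\kappa_\epsilon(\tau)-1|+\|x_\epsilon(\tau)-x_0(\tau)\|\le C|\epsilon|.$$
Both $\kappa_\epsilon$ and $x_\epsilon$ are holomorphic in $\epsilon$, and real for real $\epsilon$.

*Proof.* It suffices to treat (6). Express $(\varphi,\dot\varphi/\nu)$ in action-angle variables $(I,\psi)$ of the undamped unit pendulum. These are real analytic near the orbit of $\Phi$, whose action we call $I_0$. Equation (7) becomes
$$I'=-\beta\kappa_\epsilon F_1(I,\psi),\qquad\psi'=\kappa_\epsilon\big(\nu\Omega(I)-\beta F_2(I,\psi)\big),$$
where $\Omega(I_0)=\Omega_0$, and $F_1,F_2,\Omega$ are the same for all cells.

Let $\bar F(I)$ be the mean of $F_1$ over $\psi$. Let $W$ be the periodic function of mean zero with $\Omega\,\partial_\psi W=F_1-\bar F$. On a fixed complex domain $|I-I_0|\le c$, $|\operatorname{Im}\psi|\le c$, all these functions and $1/\Omega$ are holomorphic and bounded, with bounded derivatives. Define
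$$\kappa_\epsilon=\frac{\Omega_0}{\Omega(\bar I)},\qquad\bar I'=-\beta\kappa_\epsilon\bar F(\bar I),\qquad\bar I(0)=I_0.$$
These equations do not depend on the cell. Since $|\beta|S=|\epsilon|$, both $\bar I-I_0$ and $\kappa_\epsilon-1$ are $O(|\epsilon|)$ on $[0,S]$.

While $(I,\psi)$ remains in the domain, $J=I+\beta W/\nu$ satisfies $J'=-\beta\kappa_\epsilon\bar F(I)+O(|\beta|^2)$. Thus
$$|(J-\bar I)'|\le C|\beta|\,|J-\bar I|+C|\beta|^2,\qquad|J(0)-\bar I(0)|\le C|\beta|.$$
Gronwall's inequality gives $|I-\bar I|\le C|\beta|$, and so $\psi'=\nu\Omega_0+O(|\beta|)$. Hence $(I,\psi)$ stays within $C|\epsilon|$ of its real trajectory for $\epsilon=0$. For small $\epsilon_1$ it cannot leave the domain. The remaining claims follow from the holomorphic dependence of solutions on parameters. ∎

### C. Deviations from the reference motion

For a solution $x$ of (7), the deviation $\xi=x-x_\epsilon$ satisfies
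$$\xi'=A(\tau)\xi+B_\epsilon(\tau)\xi+\mathcal N(\tau,\xi),\tag{8}$$
where $A=Df_0(x_0)$ and $B_\epsilon=\kappa_\epsilon Df_\epsilon(x_\epsilon)-A$. By Lemma V.1, $B_\epsilon$ is holomorphic in $\epsilon$ and $\|B_\epsilon\|\le C|\epsilon|$. We have $\mathcal N(\tau,0)=0$ and, for real $\epsilon,\xi,\tilde\xi$,
$$\|\mathcal N(\tau,\xi)-\mathcal N(\tau,\tilde\xi)\|\le C(\|\xi\|+\|\tilde\xi\|)\,\|\xi-\tilde\xi\|.\tag{9}$$

Let $v$ collect the deviations of all buses other than the probes. In the system $\xi'=A\xi$, the evolution of $v$ does not involve the probes. Each probe obeys a rescaled and shifted copy of (1), forced by its drivers and its leaf. The unforced solutions are
$$y^-_{jl}(\tau)=e^{-\mu\nu\tau}P(\nu\tau+t_l),\qquad y^+_{jl}(\tau)=e^{\mu\nu\tau}P(-\nu\tau-t_l).$$
Their Wronskian is $\nu W_0$, where $W_0\ne0$ does not depend on the cell.

We write the deviation of each probe as
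$$s\,e^{\mu\nu\tau}\big(y^-,(y^-)'\big)+u\,e^{-\mu\nu\tau}\big(y^+,(y^+)'\big).$$
This defines its stable coordinate $s$ and unstable coordinate $u$. The change of coordinates and its inverse are bounded by a constant. We also use $s,u$ for the vectors of these coordinates over all probes. On an interval $[0,S_1]$, define $\|\xi\|_{(a)}=\sup_\tau e^{-a\tau}\|\xi(\tau)\|$.

**Lemma V.2.** *(Uniform estimate for a boundary value problem).* There is a constant $C_0$ with the following property. For all $a\in[\gamma,9\gamma]$, $S_1\in(0,S]$, and continuous $g$, the problem
$$\xi'=A\xi+g,\qquad v(0)=0,\quad s(0)=s_0,\quad u(S_1)=u_1$$
has a unique solution, and
$$\|\xi\|_{(a)}\le C_0\big(\|s_0\|+e^{-aS_1}\|u_1\|+\|g\|_{(a)}\big).$$

*Proof.* We first bound the transition matrix of $v$ over a time $\tau\ge0$ by $Ce^{\gamma\tau/2}$. The system for $v$ splits into the joined trees and the anchor-driver triples.

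The trees obey $\theta''=-\mathcal L\theta$ with $\|\mathcal L\|\le4\eta$. Hence $\max\{2\sqrt\eta\|\theta\|,\|\omega\|\}$ grows at rate at most $2\sqrt\eta=\gamma/2$.

In the variable $\nu\tau+t_l$, every triple obeys the same periodic, block triangular system. Its diagonal blocks are $\ddot y=0$ and $\ddot y=-\cos\Phi\,y$. The latter has the periodic solution $\dot\Phi$ and a constant Wronskian. All Floquet multipliers therefore equal one, so the growth is polynomial. This proves the bound.

Solving forward gives $\|v\|_{(a)}\le C\|g\|_{(a)}$. At each probe, $s'+\mu\nu s$ and $u'-\mu\nu u$ are bounded linear functions of $(v,g)$, and $\mu\nu\ge10\gamma$. Solving forward for $s$ and backward for $u$ proves the result. ∎

Fix a constant $\epsilon_0<\min\{\epsilon_1,1/2\}$ such that
$$\|B_\epsilon\|\le\frac1{4C_0},\qquad|\kappa_\epsilon-1|\le\frac14\qquad\text{for }|\epsilon|\le\epsilon_0.\tag{10}$$
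Given a vector $q$ indexed by the $n^4$ cells of area 1, consider the boundary conditions
$$v(0)=0,\qquad s(0)=q\text{ in area 1},\qquad s(0)=0\text{ in area 2},\qquad u(S)=0.\tag{11}$$
By Lemma V.2 and a Neumann series, $\xi'=(A+B_\epsilon)\xi$ has a unique solution satisfying (11). Let $G(\epsilon)q$ be its value of $u(0)$ in area 2. The matrix $G(\epsilon)$ is holomorphic near $|\epsilon|\le\epsilon_0$, is real for real $\epsilon$, and satisfies $\|G(\epsilon)\|\le C$.

### D. Coupling across the tie line

The matrix $G$ describes how area 2 must be initialized to cancel the unstable motion excited by area 1. We show that it has on the order of $n^2$ singular values above $e^{-Cn}$, although the areas share only one line.

**Proposition V.3.** *(Quadratically many coupled directions).* There is a constant $C_1$ such that, if $n$ is large enough and $S\ge C_1n$, then
$$\sigma_{n^2/2}(G(\epsilon))\ge e^{-C_1n}\quad\text{for some }\epsilon\in[\epsilon_0/2,\epsilon_0].$$

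*Proof.* We compute $G_1=\partial_\epsilon G(0)$, extract a Cauchy matrix from it, and then pass to a positive $\epsilon$.

*Step 1: the first-order coupling.* At $\epsilon=0$, the linear solution $\xi^0$ of (11) has probe angles $q_{jl}y^-_{jl}$ in area 1, and all other buses at rest. Thus $G(0)=0$.

The derivative $\xi^1$ of the solution with respect to $\epsilon$ satisfies
$$(\xi^1)'=A\xi^1+(\partial_\epsilon B_\epsilon)|_{\epsilon=0}\,\xi^0$$
with zero boundary data. The forcing vanishes in area 2. Among the tree buses it acts only on the leaves of area 1, where it equals $\nu_j^2w\,q_{jl}y^-_{jl}$.

The averages of the tree angles over each level evolve as a path on $2h+2$ vertices with stiffness matrix $\eta L$, where $L$ is the Laplacian of the unweighted path. In area 2, all buses of a level move identically. Let $\chi$ be the impulse response from one end of the path to the other. It is an entry of $\sin(\tau\sqrt{\eta L})/\sqrt{\eta L}$, so $|\chi(\tau)|\le\tau$. Its Laplace transform is
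$$\hat\chi(z)=\frac{\eta^{2h+1}}{\det(z^2+\eta L)}.\tag{12}$$
Every leaf of area 2 therefore has angle $n^{-4}w\sum_{j,l}\nu_j^2q_{jl}\,(\chi*y^-_{jl})$. The drivers and anchors of area 2 have zero deviation.

A force $g$ on a probe gives $(e^{-\mu\nu\tau}u)'=y^-g/(\nu W_0)$. Here $g$ is $\nu^2w$ times the leaf angle, and $u(S)=0$. Hence
$$[G_1]_{(i,r),(j,l)}=-\frac{w^2\nu_i\nu_j^2}{n^4W_0}\int_0^Sy^-_{ir}\,(\chi*y^-_{jl})\,d\tau.\tag{13}$$

*Step 2: isolating a high harmonic.* Let $U$ be the $n^4\times n^2$ matrix whose only nonzero entries are
$$U_{(j,l),j}=n^{-1}e^{-2\pi\mathrm i(n+1)l/n^2}.$$
Its columns are orthonormal. Set $z_j=\nu_j(\mu-\mathrm i(n+1)\Omega_0)$. Summation over $l$ retains only the harmonics of $P$ congruent to $n+1$ modulo $n^2$. By (2),
$$\frac1n\sum_lU_{(j,l),j}\,y^-_{jl}(\tau)=P_{n+1}e^{-z_j\tau}+O\big(e^{-cn^2}e^{-\mu\tau/2}\big).$$
Substituting in (13) and extending the integral to infinity gives
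$$[U^*G_1U]_{ij}=-\frac{w^2|P_{n+1}|^2}{n^2W_0}\,\frac{\nu_i\hat\chi(\bar z_i)\,\nu_j^2}{\bar z_i+z_j}+O\big(e^{-cn^2}+e^{-\mu S/4}\big).\tag{14}$$

The main term is the Cauchy matrix $Q$ of Section II, multiplied on each side by a diagonal matrix. Since $n+1$ is odd, (2) gives $|P_{n+1}|\ge e^{-Cn}$. Since $|z_i|\le Cn$ and $\|L\|_2\le4$, (12) gives $|\hat\chi(\bar z_i)|\ge e^{-C\log^2n}$.

We also have $\operatorname{Re}z_j\le\mu$ and $|z_i-z_j|\ge\Omega_0|i-j|/(2n)$. Using (3) and $\prod_{m\ge1}(1+x^2/m^2)=\sinh(\pi x)/(\pi x)$,
$$\|Q^{-1}\|_2\le\operatorname{tr}Q^{-1}\le2\mu n^2\prod_{m\ge1}\Big(1+\frac{16\mu^2n^2}{\Omega_0^2m^2}\Big)^2\le e^{Cn}.$$
So the smallest singular value of the main term of (14) is at least $e^{-Cn}$, with $C$ independent of $S$. If $n$ and $S/n$ exceed suitable constants, the spectral norm of the error term is less than half of this. Therefore
$$|\det(U^*G_1U)|\ge e^{-Cn^3}.$$

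*Step 3: a coupling bounded away from zero.* Since $G(0)=0$, the function $F(\epsilon)=\det(U^*G(\epsilon)U/\epsilon)$ is holomorphic near $|\epsilon|\le\epsilon_0$. Step 2 gives $|F(0)|\ge e^{-Cn^3}$. As $\|G\|_2\le n^2\|G\|\le Cn^2$, the maximum principle gives $|F|\le(Cn^2)^{n^2}$ on the disk. By (4), some $\epsilon\in[\epsilon_0/2,\epsilon_0]$ has $|F(\epsilon)|\ge e^{-Cn^3}$.

The singular values of $U^*GU$ do not exceed those of $G$. For this $\epsilon$, we obtain
$$e^{-Cn^3}\le|\det(U^*GU)|\le(Cn^2)^{n^2/2}\,\sigma_{n^2/2}(G)^{n^2/2}.$$
Taking roots proves the claim. ∎

### E. Safe states that cannot be combined

From now on $T$ is large, $n$ is the largest power of two with $n\le\gamma S/(4C_1)$, and $\epsilon$ is given by Proposition V.3. In particular, $cT\le n\le CT$. Set $R=e^{-2\gamma S}$. There is a real subspace $V$ of dimension $n^2/2$ on which
$$\|Gq\|\ge n^{-2}R^{1/8}\|q\|_2.\tag{15}$$
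Let $\mathcal B=\{q\in V:\|q\|_2\le R\}$.

**Proposition V.4.** *(Safe states with unsafe combinations).* There is a constant $\rho\in(0,1]$ such that, for large $T$, there is a continuous family of initial states $X(q)$, $q\in\mathcal B$, with the following properties.

(i) Each $X(q)$ is safe, and all line angles $|\theta_i-\theta_j|$ along its trajectory are at most $\bar\lambda$ on $[0,T]$.

(ii) Suppose $\|q-\tilde q\|_2\ge R^{5/4}$. Start area 1 as in $X(q)$ and area 2 as in $X(\tilde q)$. Then some probe frequency reaches magnitude $2\rho$ before time $T$, and until then all line angles are at most $\bar\lambda$.

*Proof.* Physical time is $t=\int_0^\tau\kappa_\epsilon$. By (10), $3\tau/4\le t\le5\tau/4$, so $[0,S]$ covers the horizon. The energy of (6) does not increase, so the reference angles and frequencies are bounded by $\bar\lambda/2$.

*Construction and proof of (i).* We solve (8) with boundary conditions (11) by iterating the solution operator of Lemma V.2 on the ball $\|\xi\|_{(\gamma)}\le2C_0R$. On this ball, $\|\xi(\tau)\|\le2C_0e^{-\gamma S}$. By (9) and (10), for large $T$ the iteration maps the ball into itself and has Lipschitz constant at most $1/2$.

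The fixed point $\xi_q$ is continuous in $q$. Define $X(q)=x^{\rm ref}+\xi_q(0)$. Since $\xi_q$ tends to zero uniformly as $T\to\infty$, (i) holds for any fixed $\rho$ and large $T$.

*Separation of the states.* The difference between $\xi_q$ and the linear solution defining $Gq$ has zero boundary data. Moreover, $\|\mathcal N(\cdot,\xi_q)\|_{(2\gamma)}\le C\|\xi_q\|_{(\gamma)}^2\le CR^2$. Lemma V.2 with $a=2\gamma$, together with (10), shows that the value of $u(0)$ for $\xi_q$ in area 2 is $Gq+O(R^2)$.

Let $\tilde\xi$ be the deviation along the combined trajectory in (ii), and let $\zeta=\tilde\xi-\xi_q$. At $\tau=0$, only the unstable coordinates of $\zeta$ in area 2 are nonzero. By (15), their norm is at least $n^{-2}R^{11/8}-CR^2\ge R^{3/2}$. Hence
$$c\,e^{-3\gamma S}\le\|\zeta(0)\|\le CR.\tag{16}$$

*Amplification.* Choose a constant $\rho_0\le\bar\lambda/8$ such that $\mathcal N$ has Lipschitz constant at most $1/(4C_0)$ on the ball of radius $2\rho_0$. For large $T$, $\|\xi_q\|\le\rho_0$ throughout. Let $S_1$ be the first time at which $\|\zeta\|=\rho_0$, or $S$ if there is none.

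On $[0,S_1]$ we have $\|\zeta'-A\zeta\|\le\|\zeta\|/(2C_0)$. Let $u_\zeta$ denote the unstable coordinates of $\zeta$. Lemma V.2 with $a=9\gamma$ gives
$$\|\zeta(\tau)\|\le2C_0\,e^{-9\gamma(S_1-\tau)}\|u_\zeta(S_1)\|\le Ce^{-9\gamma(S_1-\tau)}.\tag{17}$$
At $\tau=0$, (16) and (17) imply $S_1\le S/3+C$. Thus $\|\zeta(S_1)\|=\rho_0$, and the corresponding physical time is at most $5T/6+C<T$.

*The violation.* At $\tau=S_1$, (17) gives $\|u_\zeta(S_1)\|\ge\rho_0/(2C_0)$. So, at some probe, the angle or the frequency component of $\zeta(S_1)$ has magnitude at least a constant $c_1\in(0,1]$.

By (16) and (17), there is a constant $\tau_1\ge1$ such that $\|\zeta\|\le c_1/2$ at time $\max\{0,S_1-\tau_1\}$. The derivative of an angle is $\kappa_\epsilon$ times the frequency. In either case, therefore, the frequency component of $\zeta$ at that probe reaches magnitude $c_1/(4\tau_1)$ by time $S_1$.

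Set $\rho=c_1/(12\tau_1)$. The probe is at rest in the reference motion, and $\|\xi_q\|\le\rho$ for large $T$. Its frequency along the combined trajectory thus reaches magnitude $2\rho$. On $[0,S_1]$, all line angles are at most $\bar\lambda/2+4\rho_0\le\bar\lambda$. ∎

### F. Size of certificates and distributed solvers

We can now prove the main result.

**Theorem V.5.** *(Cubic length and quadratic dimension are necessary).* For each $\bar\lambda\in(0,1]$ there are constants $\rho,c,C,T_0>0$ with the following property. For every $T\ge T_0$ there is a normalized network with $p=0$ such that:

(i) it is planar, has maximum degree three, and has at most $CT^4$ buses;

(ii) its inertias lie in $[1,CT^4]$, and all ratios $E_i/M_i$ equal one number in $[c/T,1/T]$;

(iii) on one of its lines, no certificate with margin $\delta\le\rho$ has length less than $cT^3$ or dimension less than $cT^2$, whatever the message sets on the other lines.

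Statement (iii) remains true if completeness and soundness are required only for states whose line angles stay at most $\bar\lambda$ until the first violation, or until $T$ if there is none.

*Proof.* Take the network constructed above. Statements (i) and (ii) follow from $n\le CT$ and $\epsilon\in[\epsilon_0/2,\epsilon_0]$.

Let $\mathsf m_q$ be the tie-line message for the safe state $X(q)$. Suppose that $\mathsf m_q=\mathsf m_{\tilde q}$. Give area 1 the states and messages of $X(q)$, and area 2 those of $X(\tilde q)$. Every bus then sees data that it accepts. By soundness and Proposition V.4(ii),
$$\mathsf m_q=\mathsf m_{\tilde q}\quad\Longrightarrow\quad\|q-\tilde q\|_2<R^{5/4}.\tag{18}$$

By a volume comparison, a maximal $R^{5/4}$-separated subset of $\mathcal B$ has at least
$$(R^{-1/4})^{n^2/2}=e^{\gamma Sn^2/4}\ge2^{cT^3}$$
points. By (18) their messages are distinct, which proves the length bound.

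Now suppose that the dimension is $r<n^2/2$. The map $q\mapsto\mathsf m_q$ is continuous from the sphere $\|q\|_2=R$ of $V$ to $\mathbb R^r$. By the Borsuk–Ulam theorem, $\mathsf m_q=\mathsf m_{-q}$ for some $q$ on this sphere, contradicting (18).

All states used in this argument satisfy the stated angle restriction. ∎

Theorems IV.1 and V.5 show that, for every sufficiently small fixed margin, the worst-case length per line is $\Theta(T^3)$ and the worst-case dimension is $\Theta(T^2)$. On the networks of Theorem V.5, $\Gamma$ is polynomial in $T$. By Proposition IV.2, their linearized dynamics need only length $O(T\log^2T)$ or dimension $O(T)$.

We finally return to the bottom layer of [1]. A *local solver* assigns a message set to each line, and to each bus a relation among its initial state, the messages on its lines, and an output. A *solution* is a choice of messages and outputs that satisfies all relations. We require that every safe state have a solution, and we define length and dimension as for certificates. Sparse implicit discretizations have this form, and so do the equilibrium equations of distributed saddle-point dynamics.

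**Corollary V.6.** *(Limits of distributed prediction and planning).* On the networks of Theorem V.5, with $\delta\le\rho$, the bounds in (iii) hold for every local solver with either of the following properties.

(i) In every solution, the output of each bus is within $\delta/3$ of its true frequency on $[0,T]$.

(ii) In every solution, the outputs are control signals on $[0,T]$ which, added to the injections, prevent violations. These signals vanish whenever the initial state is safe.

*Proof.* Let a bus accept if its relation admits an output that stays within $\delta/2$ of its interval, in case (i), or that is identically zero, in case (ii). In both cases this rule is complete and sound. ∎

The vanishing condition in (ii) holds for any solver whose effort is within a finite factor of the least effort that keeps the frequencies in their intervals.

Case (i) limits improvements of the prediction model in [1]. Consider a model with $N$ steps, $O(N)$ variables per line, and a unique solution that is continuous in the initial state. To reach accuracy $\delta/3$ on these networks, it needs $N\ge cT^2$. Its average step must therefore shrink like $1/T$, even if it is nonlinear, implicit, and tuned to the network.

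**Remark V.7.** *(Scope of the lower bound).* The networks must grow with the horizon. Sharing the whole state gives a certificate of dimension $2|\mathcal I|$, so at least $cT^2$ buses are needed. The states used in the proof are exponentially close to one another, so the result concerns exact initial data. We do not claim that they lie in the energy sublevel set used in [1] to estimate the region of attraction. The result also places no limit on enforcing safety by real-time feedback, as the top layer of [1] does, or by replanning over short horizons. •

## VI. Conclusions

For a small fixed margin, we have determined the worst-case communication needed to certify frequency safety under the nonlinear swing dynamics with positive inertias. It is quadratic in the horizon when counted in continuously varying real numbers, and cubic when counted in bits. The linear scaling of a predictive bottom layer therefore cannot be kept, uniformly over networks, if its linearized model is replaced by an accurate nonlinear one.

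Open questions include whether $O(T^2)$ buses suffice for the lower bound, what can be saved by randomized protocols that may accept an unsafe state with small probability, and how the bounds change under measurement noise.
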